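# Joint Dimensionality Reduction for Non-Gaussian Features: A Blessing of Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint dimensionality reduction (JDR) estimates linear embeddings of two feature vectors $a\in\mathbb R^{n_1}$ and $b\in\mathbb R^{n_2}$ by factoring the empirical mean of $y\,ab^T$. Its guarantees assume Gaussian features and a bounded embedding dimension $r$, while its applications have neither. We ask whether large $r$ can make up for the lack of Gaussianity, and show that it can when the response depends on a well-conditioned bilinear score. Let $a$ and $b$ be independent, isotropic and log-concave, with unknown laws. For every pair of embeddings and every bounded measurable link with a nonzero first Hermite coefficient, the normalized error of JDR from $m$ samples is $O\big(r^{-1/2}+\sqrt{(n_1+n_2)r/m}\big)$. The bias $r^{-1/2}$ is sharp. For smooth links, once $r$ exceeds a constant, the bias can be removed by repeating JDR on differences of samples with matched scores. This attains the minimax rate in polynomial time, without knowledge of the link or the feature laws and without monotonicity.

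## 1 Introduction

Many supervised dimensionality reduction methods correlate the response with the features and never estimate the link function [2, 3]. They rely on the *linearity condition*: the conditional mean of the features, given the reduced features, must be linear. Only elliptical laws satisfy this in every direction [4]. For other laws these methods generally have a bias that does not decrease with the sample size.

Li, Wen, Cheng and Bresler [1] introduced such a method for two feature vectors. They analyze it for independent Gaussian features and $r=O(1)$, and apply it to non-Gaussian gene and disease features with $r$ between 20 and 100. They also report good accuracy on uniform and Poisson features. Those simulations use the bilinear link, for which JDR is unbiased under all independent isotropic laws, so they leave the nonlinear case open.

Several substitutes for Gaussianity are known. Linearity holds approximately in *most* directions [5, 6], which gives no guarantee for a particular direction or for low-rank matrices. When the design has independent coordinates, the bias is small if the index is delocalized [7] or the coordinates are nearly Gaussian [8]. The entries of $ab^T$ are dependent. Score-function estimators are unbiased but require the feature density [9, 10], and isotonic methods require a monotone link [11].

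The closest probabilistic work concerns the law of a bilinear score. Jiang, Lee and Vempala [12] conjectured a central limit theorem for the inner product of independent log-concave vectors. Liu [13] obtained it, for general bilinear forms, using Stein kernels. The bias of JDR depends on more than this law. It involves the conditional mean, given the score, of every other bilinear form, including rank-one forms that are far from Gaussian.

We show that $ab^T$ nearly satisfies the linearity condition along *every* matrix of large stable rank. There are three results.

1. For every bounded measurable link, the bias along $X$ is at most a universal constant times $\|X\|/\|X\|_F$. No incoherence of $X$ is needed.
2. For well-conditioned $X$, JDR therefore misses only a bounded amount of the $r$-dimensional subspace in the large-sample limit, however large $r$, $n_1$ and $n_2$ are. An example shows that it can miss this much.
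3. For smooth links and $r$ above a constant, an iterated version of JDR is minimax optimal.

Our proofs apply a Poincaré inequality to an average over one vector, after subtracting its linear part. Bobkov, Chistyakov and Götze [14] use this device when the other vector is uniform on the sphere; see also [15]. Differencing observations with matched indices comes from econometrics [16], and the low-rank iteration follows [17].

## 2 Bilinear-Score Models for Two Feature Vectors

We observe $m$ i.i.d. copies of $(a,b,y)$, where $|y|\le1$ and
$$
\mathbb E[y\mid a,b]=g(S),\qquad S=a^TXb,\qquad X=U\Sigma V^T,\qquad \|X\|_F=1. \tag{1}
$$
The embeddings $U$ and $V$ have $r$ orthonormal columns. The matrix $\Sigma$ is positive diagonal with condition number $\kappa$. The link $g:\mathbb R\to[-1,1]$ is measurable and unknown. The model includes the bilinear logistic link of [1] at any scale, one-bit responses, and non-monotone links. It does not include their radial basis function link.

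**Definition 1 (Log-concave Feature Condition).** The vectors $a$ and $b$ are independent, and each has a log-concave density, mean zero and identity covariance.

We assume this condition through Section 5. As in the analysis of [1], the features are taken to be already normalized. The coordinates within each vector may be dependent.

Let $\|\cdot\|$ be the spectral norm and $N$ a standard normal variable, and put
$$
Z=ab^T,\qquad n=n_1+n_2,\qquad \rho=\|X\|,\qquad \mu=\mathbb E[Ng(N)].
$$
Thus $\rho^{-2}$ is the stable rank of $X$, and $\rho\le\kappa/\sqrt r$. We call $g$ *$L$-smooth*, for $L\ge1$, if $|g'|\le L$ and $g'$ is $L$-Lipschitz. In that case $\mu=\mathbb Eg'(N)$. If $\mu\neq0$, we may take $\mu>0$ by changing the sign of $X$ and reflecting $g$. The constants $c$ and $C$, and those in $\lesssim$ and $O(\cdot)$, are universal unless stated otherwise.

Following [1], let $d(U,\hat U)=\|\hat U-P_U\hat U\|_F$, and define the normalized subspace estimation error
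$$
\mathrm{NSEE}=\max\{d(U,\hat U),d(V,\hat V)\}/\sqrt r .
$$
Since $\sigma_r(X)\ge1/(\kappa\sqrt r)$, [1, Lemma 4] shows that the singular vectors of a rank-$r$ matrix $\hat X$ satisfy
$$
\mathrm{NSEE}\le \kappa\,\|\hat X-\lambda X\|_F/\lambda\qquad\text{for every }\lambda>0. \tag{2}
$$

## 3 Joint Dimensionality Reduction with Non-Gaussian Features

JDR forms the proxy $\hat X_0=\frac1m\sum_i y_ia_ib_i^T$ and returns the singular vectors of its best rank-$r$ approximation $\mathrm{SVD}_r(\hat X_0)$.

**Error Analysis.** The first theorem bounds the bias of the proxy, whose mean is $\mathbb E[g(S)Z]$.

**Theorem 1.** *For every $X$ with $\|X\|_F=1$ and every measurable $g:\mathbb R\to[-1,1]$,*
$$
\big\|\mathbb E[g(S)Z]-\mu X\big\|_F\le C\rho .
$$
*If $g$ is $L$-smooth, then also $\big\|\mathbb E[g(S)Z]-\mu X\big\|\le CL\rho^2$.*

Informally, each feature vector randomizes the direction in which the other is projected. Given $a$, the score is a projection of $b$ onto $X^Ta$, and for small $\rho$ this direction is spread over many dimensions.

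**Theorem 2.** *In model (1), if $m\ge n$ and $\mu>0$, then*
$$
\mathbb E\big\|\mathrm{SVD}_r(\hat X_0)-\mu X\big\|_F\lesssim \rho+\sqrt{\frac{nr}m},
\qquad
\mathbb E[\mathrm{NSEE}]\lesssim\frac\kappa\mu\left(\frac\kappa{\sqrt r}+\sqrt{\frac{nr}m}\right).
$$

**Sharpness.** As $m\to\infty$, Theorem 2 bounds $d(U,\hat U)$ by $C\kappa^2/\mu$, against a trivial bound of $\sqrt r$. This limit need not tend to zero as $r$ grows.

**Proposition 1.** *Let $g$ have three bounded derivatives, with $\mu>0$ and $\mu_2=\mathbb Eg''(N)\ne0$. For all large $r$ there are log-concave features with independent coordinates, and a matrix $X=UV^T/\sqrt r$, such that almost surely*
$$
\lim_{m\to\infty}d(U,\hat U)\ge\sqrt2\,|\mu_2|/\mu-o(1),
$$
*where $o(1)$ refers to $r\to\infty$.*

The logistic link $g(s)=1/(1+e^{-s-t})$ with any offset $t\neq0$ is an example. JDR is then inconsistent, and its limiting NSEE has order exactly $r^{-1/2}$.

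## 4 Bias Removal by Matching

If two samples have the same score, the difference of their responses has conditional mean zero, whatever the link and the feature laws. Applying JDR to differences of samples with nearly equal *estimated* scores therefore measures the error of the current estimate. Algorithm 1 uses this as a correction.

> **Algorithm 1: Matched JDR**
>
> **Input:** samples $\{(a_i,b_i,y_i)\}_{i=1}^m$. **Parameters:** $r$, $m_0$.
>
> **1. Initialization.**
>
> 1.1. Form disjoint batches of sizes $m_t=2^tm_0$, $t=0,\dots,T$, with $T$ as large as possible.
>
> 1.2. On batch 0, compute $A=\mathrm{SVD}_r(\hat X_0)$, $\hat\mu=\|A\|_F$ and $Y_0=A/\hat\mu$.
>
> **2. For $t=1,\dots,T$, using batch $t$:**
>
> 2.1. Put sample $i$ in bin $\lfloor\sqrt{m_t}\;a_i^TY_{t-1}b_i\rfloor$.
>
> 2.2. In each bin, form disjoint pairs in order of sample index. Discard the last sample if the count is odd.
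>
> 2.3. Compute $G_t=\frac1{m_t}\sum_{\text{pairs }(i,k)}(y_i-y_k)(a_ib_i^T-a_kb_k^T)$.
>
> 2.4. Let $Y_t$ be $\mathrm{SVD}_r(Y_{t-1}+G_t/\hat\mu)$, rescaled to unit Frobenius norm. If this matrix is zero, keep $Y_{t-1}$.
>
> **Output:** $Y_T$ and its singular vectors $\hat U,\hat V$.

Large rank enters twice. It places $Y_0$ near $X$, and it makes the correction a contraction.

**Theorem 3.** *In model (1), let $g$ be $L$-smooth with $\mu>0$, and suppose $\rho\le c\mu^3/L^2$. For every $\eta\in(0,1)$ there are $C_0,C_1$, depending only on $L,\mu,\eta$, with the following property. If $m\ge m_0=\lceil C_0nr\rceil$, then with probability at least $1-\eta$,*
$$
\|Y_T-X\|_F\le C_1\sqrt{\frac{nr}m},\qquad \mathrm{NSEE}\le C_1\kappa\sqrt{\frac{nr}m}.
$$

For $\kappa=1$ the hypothesis is $r\ge CL^4/\mu^6$, which involves neither $n$ nor $m$.

**Optimality.** A standard argument shows that this rate cannot be improved, even for Gaussian features and a known logistic link. Let $n_1\ge\max\{n_2,3r\}$ and $m\ge nr$, fix $V$, and take $X=UV^T/\sqrt r$. For $\epsilon\le1/2$, the local packing of [21] gives $e^{cnr}$ matrices $U$ with pairwise $\|U-U'\|_F\le2\epsilon\sqrt r$ and $d(U,U')\ge c\epsilon\sqrt r$. For Bernoulli responses, the Kullback–Leibler divergences are at most $m\|X-X'\|_F^2/8\le m\epsilon^2/2$. Fano's inequality, with $\epsilon^2$ a small multiple of $nr/m$, forces $\mathrm{NSEE}\gtrsim\sqrt{nr/m}$ with constant probability.

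**Time Complexity.** Algorithm 1 takes $O(mn_1n_2+m\log m)$ operations and $O(\log m)$ singular value decompositions.

---

# Supplementary Material

## 5 Proofs

We write $|\cdot|$ for the Euclidean norm, and $\mathbb E_a$, $\mathbb E_b$ for the average over one vector with the other fixed. The $L^p$ norm of a random vector or matrix is that of its Euclidean or Frobenius norm. For a vector-valued map $\Phi$, we set $(\nabla\Phi)_{jk}=\partial_j\Phi_k$.

Marginals and independent products of isotropic log-concave laws are isotropic and log-concave. We use four further facts about such a vector $x\in\mathbb R^k$.

- **(F1)** $\operatorname{Var}F(x)\le K\,\mathbb E|\nabla F(x)|^2$ for locally Lipschitz $F$, with $K$ universal [18, 19]. We apply this to vector-valued maps coordinatewise.
- **(F2)** For a polynomial $q$ of degree at most two, $\|q(x)\|_{L^p}\le C_p\|q(x)\|_{L^1}$ [22].
- **(F3)** If $k\le5$, the density of $x$ is at most $Ce^{-c|x|}$ [23].
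- **(F4)** For $m\ge k$ independent copies, $\|\frac1m\sum_ix_ix_i^T-I\|\le C\sqrt{k/m}$ with probability at least $1-2e^{-c\sqrt k}$ [24].

Only (F1) is recent. Our constants are polynomial in $K$, so the earlier bound $K=O(\log k)$ [20] gives the same results up to logarithmic factors.

### 5.1 Proof of Theorem 1

The entries of $Z$ are orthonormal in $L^2$, so $\|\mathbb E[GZ]\|_F\le\|G\|_{L^2}$ for every random variable $G$. With (F2), this makes Theorem 1, Lemma 5 and (5) below immediate when $\rho^2>1/10$. In this subsection we therefore assume $\rho^2\le1/10$.

**Lemma 1.** *For $G=G(b)\in L^2$, a $C^1$ map $\Phi$ and a constant matrix $M$:*

*(i) $|\mathbb E[Gb]|\le\|G\|_{L^2}$;*

*(ii) $\|\mathbb E[G(bb^T-I)]\|_F\lesssim\|G\|_{L^2}$;*

*(iii) $\|\mathbb E[a\Phi(a)^T]-M\|_F\lesssim\|\nabla\Phi(a)-M\|_{L^2}$.*

*Proof.* Part (i) is Bessel's inequality. For (ii), pair with a matrix $B$ and use $\operatorname{Var}(b^TBb)\lesssim\|B\|_F^2$, which follows from (F1). For (iii), put $\Psi=\Phi-M^Ta$. The matrix to be bounded equals $\mathbb E[a(\Psi-\mathbb E\Psi)^T]$. Apply Bessel's inequality to each column, and then (F1). ∎

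In the next two lemmas, $\chi$ is a $C^1$ function with bounded derivative and $|\chi|\le1$. The bounds do not depend on the size of $\chi'$, which is what allows measurable links.

**Lemma 2.** *For every affine function $\ell$ of $b$ and every $a$ with $X^Ta\ne0$,*
$$
\big|\mathbb E_b[\chi'(S)\,\ell(b)\,b]\big|\lesssim\frac{\|\ell(b)\|_{L^2}}{|X^Ta|}.
$$
*Moreover, $\mathbb E|X^Ta|^{-4}\lesssim1$.*

*Proof.* Normalize $\|\ell(b)\|_{L^2}=1$, fix a unit vector $w$, and put $\theta=X^Ta$. Project $b$ onto a three-dimensional subspace containing $\theta$, $w$ and $\nabla\ell$. Use orthonormal coordinates $(t,x)\in\mathbb R\times\mathbb R^2$, with $t$ along $\theta$, and let $p(t,x)$ be the density. The product $q=\ell(b)\,w^Tb$ is a quadratic polynomial in $(t,x)$ with bounded coefficients.

The function $p(\cdot,x)$ is unimodal, so its variation on $[j,j+1]$ is at most twice its supremum there. By (F3), this is at most $Ce^{-c(|j|+|x|)}$. Summing over $j$ shows that $t\mapsto q(t,x)p(t,x)$ has total variation at most $Ce^{-c|x|}$. Integration by parts in $t$ gives
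$$
\Big|\iint\chi'(|\theta|t)\,q\,p\,dt\,dx\Big|\lesssim1/|\theta|.
$$
Taking the supremum over $w$ proves the first claim.

Let $\sigma_k$ and $u_k$ be the singular values and left singular vectors of $X$. Since $\sigma_k^2\le1/10$ and $\sum\sigma_k^2=1$, there are five disjoint index sets $I_j$ with $\sum_{k\in I_j}\sigma_k^2\ge1/10$. For independent random signs $\varepsilon_k$, the vectors $v_j=\sum_{k\in I_j}\varepsilon_k\sigma_ku_k$ are orthogonal. If $\Pi_\varepsilon$ projects onto their span, then
$$
|X^Ta|^2\ge\mathbb E_\varepsilon\sum_{j=1}^5(v_j^Ta)^2\ge\tfrac1{10}\,\mathbb E_\varepsilon|\Pi_\varepsilon a|^2 .
$$
By Jensen's inequality, $\mathbb E|X^Ta|^{-4}\le100\,\mathbb E|\Pi_\varepsilon a|^{-4}$. This is bounded by (F3), because $|x|^{-4}$ is locally integrable in $\mathbb R^5$. ∎

**Lemma 3.** *Let $w$ be a vector, and let $W=a^T\Delta b$ for a matrix $\Delta$. Then:*

*(i) $\|\mathbb E_b\chi(S)-\mathbb E\chi(S)\|_{L^2}\lesssim\rho$, and likewise for $\mathbb E_a$;*

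*(ii) $\|\mathbb E_b[\chi(S)\,w^Tb]\|_{L^2}\lesssim\rho|w|$;*

*(iii) $\|\mathbb E_b[\chi(S)W]-\mathbb E[\chi(S)W]\|_{L^2}\lesssim\rho\|\Delta\|_F$.*

*Proof.* For fixed affine $\ell$, the gradient of $\mathbb E_b[\chi(S)\ell(b)]$ in $a$ is $X\,\mathbb E_b[\chi'(S)\ell(b)b]$. By Lemma 2, its $L^2$ norm is $O(\rho\|\ell(b)\|_{L^2})$. With (F1), the choice $\ell=1$ proves (i), the statement for $\mathbb E_a$ being symmetric.

The choice $\ell=w^Tb$ bounds the variance in (ii). The mean there equals $\mathbb E[(\mathbb E_a\chi(S)-\mathbb E\chi(S))\,w^Tb]$, which is $O(\rho|w|)$ by (i).

For (iii),
$$
\nabla_a\mathbb E_b[\chi(S)W]=X\,\mathbb E_b[\chi'(S)Wb]+\Delta\,\mathbb E_b[\chi(S)b].
$$
The first term has norm $O(\rho|\Delta^Ta|/|X^Ta|)$. Its $L^2$ norm is $O(\rho\|\Delta\|_F)$ by Cauchy–Schwarz, (F2) and Lemma 2. For the second term, apply (ii) to each row of $\Delta$ and sum the squares. Now use (F1). ∎

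In the next two lemmas, $\psi$ is Lipschitz with $|\psi|\le1$ and $|\psi'|\le1$. Since $S$ has a density, mollification and dominated convergence let us assume in the proofs that $\psi$ is smooth with $\psi''$ bounded. Lemma 3 then applies to both $\psi$ and $\psi'$.

**Lemma 4.** *For every vector $w$,*
$$
\big\|\mathbb E_b[\psi(S)bb^T]w-\mathbb E[\psi(S)]\,w\big\|_{L^2}\lesssim\rho|w|.
$$

*Proof.* Let $|w|=1$. By Lemma 3(i), it suffices to bound $H(a)=\mathbb E_b[\psi(S)(bb^T-I)]w$. Its mean is
$$
\mathbb E\big[(\mathbb E_a\psi(S)-\mathbb E\psi(S))(bb^T-I)\big]w,
$$
which has norm $O(\rho)$ by Lemmas 1(ii) and 3(i). Its gradient is
$$
\nabla H=X\,\mathbb E_b[\psi'(S)(w^Tb)(bb^T-I)]-X\,\mathbb E_b[\psi'(S)b]\,w^T+\mathbb E_b[\psi'(S)\,w^Tb]\,X .
$$
By Lemma 1, each of the first two terms is $X$ times a matrix of bounded Frobenius norm, and so has Frobenius norm $O(\rho)$. The third has $L^2$ norm $O(\rho)$ by Lemma 3(ii). Apply (F1). ∎

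The matrix $Z$ thus obeys two approximate Gaussian integration-by-parts formulas.

**Lemma 5.** *For every $\Delta$, with $W=a^T\Delta b$,*
$$
\big\|\mathbb E[\psi(S)Z]-\mathbb E[\psi'(S)]X\big\|_F\lesssim\rho, \tag{3}
$$
$$
\big\|\mathbb E[\psi(S)WZ]-\mathbb E[\psi'(S)W]X-\mathbb E[\psi(S)]\Delta\big\|_F\lesssim\rho\|\Delta\|_F. \tag{4}
$$

*Proof.* Both follow from Lemma 1(iii). For (3), take $\Phi=\mathbb E_b[\psi(S)b]$. Then
$$
\nabla\Phi=X\,\mathbb E_b[\psi'(S)(bb^T-I)]+\mathbb E_b[\psi'(S)]X .
$$
By Lemmas 1(ii) and 3(i), this is within $O(\rho)$ of $\mathbb E[\psi'(S)]X$ in $L^2$.

For (4), take $\Phi=\mathbb E_b[\psi(S)Wb]$. Then
$$
\nabla\Phi=X\,\mathbb E_b[\psi'(S)W(bb^T-I)]+\mathbb E_b[\psi'(S)W]X+\Delta\,\mathbb E_b[\psi(S)bb^T].
$$
The first term has Frobenius norm $O(\rho|\Delta^Ta|)$ by Lemma 1(ii), and $\mathbb E|\Delta^Ta|^2=\|\Delta\|_F^2$. In $L^2$, the second is within $O(\rho\|\Delta\|_F)$ of $\mathbb E[\psi'(S)W]X$ by Lemma 3(iii). The third is equally close to $\mathbb E[\psi(S)]\Delta$, by Lemma 4 applied to each row of $\Delta$. ∎

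**The Frobenius bound.** Stein's equation
$$
\psi'(s)-s\psi(s)=g(s)-\mathbb Eg(N)
$$
has an absolutely continuous solution with $|\psi|\le4$ and $|\psi'|\le4$ [25, Lemma 2.4]. Taking the inner product of (3) with $X$ gives
$$
|\mathbb Eg(S)-\mathbb Eg(N)|\lesssim\rho\qquad\text{for all measurable }|g|\le1. \tag{5}
$$
This is a central limit theorem of the kind proved in [13].

Taking the inner product of (4) with $X$, and using $\mathbb EW=0$, gives
$$
\mathbb E[g(S)W]=\mathbb E[(\psi'(S)-S\psi(S))W]=-\mathbb E[\psi(S)]\,\langle X,\Delta\rangle+O(\rho\|\Delta\|_F).
$$
By (5) applied to $\psi/4$, we have $\mathbb E\psi(S)=\mathbb E\psi(N)+O(\rho)$. Gaussian integration by parts gives $\mu=\mathbb E[N\psi'(N)-N^2\psi(N)]=-\mathbb E\psi(N)$. Hence
$$
\langle\mathbb E[g(S)Z]-\mu X,\Delta\rangle=O(\rho\|\Delta\|_F)
$$
for every $\Delta$, as required.

**The spectral bound.** For a unit vector $w$, let $\Phi=\mathbb E_b[g(S)\,w^Tb]$. Then $\nabla\Phi=X\,\mathbb E_b[g'(S)bb^T]w$. By Lemma 4 with $\psi=g'/L$, this is within $O(L\rho^2)$ of $\mathbb E[g'(S)]Xw$ in $L^2$. Lemma 1(iii) yields
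$$
\big|\mathbb E[g(S)Z]w-\mathbb E[g'(S)]Xw\big|\lesssim L\rho^2.
$$
Finally, $|Xw|\le\rho$, and $\mathbb Eg'(S)=\mu+O(L\rho)$ by (5). ∎

### 5.2 Proof of Theorem 2

**Lemma 6.** *Let $m\ge n$. Let $\mathcal G$ be a $\sigma$-field and $I\subset[m]$ a $\mathcal G$-measurable set. Suppose that $|\xi_i|\le2$ and that the matrices $\xi_iZ_i$, $i\in I$, are independent given $\mathcal G$. Then*
$$
\mathbb E\Big\|\sum_{i\in I}\big(\xi_iZ_i-\mathbb E[\xi_iZ_i\mid\mathcal G]\big)\Big\|\lesssim\sqrt{nm}.
$$

*Proof.* Conditional symmetrization and the contraction principle bound the left side by $4\,\mathbb E\|\sum_{i\le m}\varepsilon_iZ_i\|$. Split this sum according to the signs. Since $\mathbb EZ_i=0$, Jensen's inequality gives the further bound $8m\,\mathbb E\Xi$, where $\Xi=\|\frac1m\sum_{i\le m}Z_i\|$.

For $n\le k\le m$, append $k-n$ independent standard Gaussian coordinates to $(a_i,b_i)$. The matrix $\frac1m\sum_iZ_i$ is an off-diagonal block of the resulting sample covariance. So (F4) gives
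$$
\mathbb P\big(\Xi>C\sqrt{k/m}\big)\le2e^{-c\sqrt k}.
$$
Summing over $k$ yields $\mathbb E[\Xi;\,\Xi\le C]\lesssim\sqrt{n/m}$. Also $\mathbb E\Xi^2\le n_1n_2/m\le m$, so Cauchy–Schwarz and the case $k=m$ give $\mathbb E[\Xi;\,\Xi>C]\lesssim m^{-1/2}$. ∎

The next lemma is the usual projection bound; compare [1, 3].

**Lemma 7.** *If $\operatorname{rank}B\le r$, then*
$$
\|\mathrm{SVD}_r(B+D_1+D_2)-B\|_F\le2\|D_1\|_F+2\sqrt{2r}\,\|D_2\|.
$$

*Proof.* The difference $H$ on the left has rank at most $2r$. Optimality of the truncated SVD gives $\|H-D_1-D_2\|_F\le\|D_1+D_2\|_F$. Therefore
$$
\|H\|_F^2\le2\langle H,D_1+D_2\rangle\le2\|H\|_F\big(\|D_1\|_F+\sqrt{2r}\,\|D_2\|\big).\qquad∎
$$

**Conclusion.** Take $B=\mu X$ and $D_1=\mathbb E\hat X_0-\mu X$. By Theorem 1,
$$
\|\mathrm{SVD}_r(\hat X_0)-\mu X\|_F\le C\rho+2\sqrt{2r}\,\|\hat X_0-\mathbb E\hat X_0\|. \tag{6}
$$
Theorem 2 follows from Lemma 6 with trivial $\mathcal G$, and from (2). ∎

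### 5.3 Proof of Proposition 1

Constants here may depend on $g$. Let $n_1=2r$ and $n_2=r+1$. Let all coordinates be independent centered standard exponentials, which have third moment 2. For $k\le r$, put
$$
u_k=\frac{e_{2k-1}-e_{2k}}{\sqrt2},\qquad u_k'=\frac{e_{2k-1}+e_{2k}}{\sqrt2},\qquad \xi_k=u_k^Ta,\qquad\zeta_k=u_k'^Ta .
$$
Take $U=[u_1,\dots,u_r]$ and $V=[e_1,\dots,e_r]$, so that $S=r^{-1/2}\sum_k\xi_kb^{(k)}$.

We have $\mathbb E\zeta_k=\mathbb E[\xi_k\zeta_k]=0$ and $\mathbb E[\xi_k^2\zeta_k]=\sqrt2$. Expand $g$ to second order in the $k$-th summand of $S$, and apply the central limit theorem to the remaining sum. For $M=\mathbb E\hat X_0$ this gives, uniformly in $k$,
$$
u_k'^TMe_k=\mathbb E[g(S)\zeta_kb^{(k)}]=(\sqrt2\mu_2+o(1))/r .
$$
Hence $\|(I-P_U)M\|_F\ge(\sqrt2|\mu_2|-o(1))/\sqrt r$.

The last column of $M$ vanishes. By the spectral bound of Theorem 1, its top $r$ singular values are $\mu/\sqrt r+O(1/r)$. Thus, for large $r$, $M$ has rank $r$, and the span of $\hat U$ converges almost surely to its column space. If $U_\infty$ is an orthonormal basis of that space, then
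$$
\|(I-P_U)M\|_F\le d(U,U_\infty)\,\|M\|.
$$
Combining these estimates proves the claim. ∎

### 5.4 Proof of Theorem 3

We first study one round. Fix $Y$ with $\|Y\|_F=1$ and $\delta=\|X-Y\|_F\le1$, and a bin width $h\le1$. Define
$$
\Delta=X-Y,\qquad R=a^TYb,\qquad W=S-R,\qquad J=\lfloor R/h\rfloor .
$$
For bins with $p_j=\mathbb P(J=j)>0$, put $K_j=\operatorname{Cov}(y,Z\mid J=j)$. Let $\Gamma=\sum_jp_jK_j$.

**Lemma 8.** $\|\Gamma-\mu\Delta\|_F\lesssim L\big(\delta\sqrt{\rho+\delta}+h\big)$.

*Proof.* For a matrix $\Theta$ of unit Frobenius norm, put $P=a^T\Theta b$ and $\bar P=\mathbb E[P\mid J]$. Then
$$
\langle\Gamma,\Theta\rangle=\mathbb E[g(S)(P-\bar P)].
$$
If $\Theta=Y$, this is at most $h$ in absolute value, while $\langle\Delta,Y\rangle=-\delta^2/2$. It remains to treat $\Theta$ orthogonal to $Y$.

By smoothness,
$$
|g(S)-g(hJ)-g'(R)W|\le L(h+W^2).
$$
The variable $g(hJ)$ is orthogonal to $P-\bar P$. Using (F2), we obtain
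$$
\langle\Gamma,\Theta\rangle=\mathbb E[g'(R)WP]-\mathbb E[g'(R)W\bar P]+O\big(L(h+\delta^2)\big).
$$

We apply Section 5.1 with $Y$ in place of $X$, noting that $\|Y\|\le\rho+\delta$. Since $\langle Y,\Theta\rangle=0$, (4) and (5) give
$$
\mathbb E[g'(R)WP]=\mu\langle\Delta,\Theta\rangle+O\big(L\delta(\rho+\delta)\big).
$$
The sign of $\bar P$ is a bounded measurable function of $R$. Theorem 1 therefore gives, however small $h$ is,
$$
\|\bar P\|_{L^1}=\mathbb E[\operatorname{sign}(\bar P)P]\lesssim\rho+\delta .
$$
Also $\|\bar P\|_{L^2}\le1$. By Hölder's inequality,
$$
|\mathbb E[g'(R)W\bar P]|\le L\|W\|_{L^4}\|\bar P\|_{L^1}^{1/2}\|\bar P\|_{L^2}^{1/2}\lesssim L\delta\sqrt{\rho+\delta}.
$$
Since $\delta\le\rho+\delta\le2$, this also absorbs the other error terms involving $\delta$. ∎

**Lemma 9.** *Let $G$ be the matrix of Step 2.3, computed from $Y$ and $m\ge n$ fresh samples, so that $h=m^{-1/2}$. Then $G=\Gamma+D_1+D_2$, where*
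$$
\mathbb E\|D_1\|_F\lesssim L(\delta+h)m^{-1/8},\qquad \mathbb E\|D_2\|\lesssim\sqrt{n/m}.
$$

*Proof.* Let $\mathcal G$ be generated by the bin labels $J_1,\dots,J_m$. Given $\mathcal G$, the pairing is fixed and the samples are independent. A pair in bin $j$ contributes a term with conditional mean $2K_j$. Thus
$$
\mathbb E[G\mid\mathcal G]=\frac1m\sum_iK_{J_i}+D_1,\qquad D_1=-\frac1m\sum_{j:\ \text{odd count}}K_j .
$$
This leaves
$$
D_2=\big(G-\mathbb E[G\mid\mathcal G]\big)+\Big(\frac1m\sum_iK_{J_i}-\Gamma\Big).
$$
For the first part, apply Lemma 6 separately to the sums of $(y_i-y_k)Z_i$ and of $(y_i-y_k)Z_k$ over pairs. The second part is the conditional expectation, given $\mathcal G$, of the centered i.i.d. average
$$
\frac1m\sum_i\big(y_i-\mathbb E[y_i\mid J_i]\big)Z_i-\Gamma .
$$
Jensen's inequality and Lemma 6 complete the bound on $D_2$.

For $D_1$, note that $|g(S)-g(hJ)|\le L(|W|+h)$. Every random variable $\xi$ satisfies $\mathbb E[\xi^2\mid J=j]^{1/2}\le p_j^{-1/16}\|\xi\|_{L^{16}}$. Conditional Cauchy–Schwarz and (F2) give
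$$
\|K_j\|_F=\sup_{\|\Theta\|_F=1}\operatorname{Cov}\big(g(S)-g(hJ),\,a^T\Theta b\mid J=j\big)\lesssim L(\delta+h)p_j^{-1/8}.
$$
Bin $j$ has an odd count with probability at most $\min\{1,mp_j\}\le(mp_j)^{5/8}$. Hence
$$
\mathbb E\|D_1\|_F\lesssim L(\delta+h)\,m^{-3/8}\sum_j\sqrt{p_j}.
$$
Finally,
$$
\sum_j\sqrt{p_j}\le\big(\mathbb E[1+h^2J^2]\big)^{1/2}\Big(\sum_j\frac1{1+h^2j^2}\Big)^{1/2}\lesssim h^{-1/2}=m^{1/4}.\qquad∎
$$

**The iteration.** Let $\delta_t=\|Y_t-X\|_F$ and $\tau=c'\mu^2/L^2$, with $c'$ a small universal constant. Since $\mu\le1\le L$, we may assume $\tau\le1/2$. By the choice of $c$ in the theorem, $\rho$ is at most a small multiple of $\tau\mu$. Let $\mathcal E_t$ be the event that $|\hat\mu-\mu|\le\tau\mu$ and $\delta_s\le\tau$ for all $s\le t$.

Rescaling a matrix to unit Frobenius norm at most doubles its distance from $X$. Hence $\mathcal E_0$ holds whenever $\|A-\mu X\|_F\le\tau\mu/2$. By (6), Lemma 6 and Markov's inequality,
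$$
\mathbb P(\mathcal E_0^c)\lesssim\frac1{\tau\mu\sqrt{C_0}}.
$$

Now condition on batches $0,\dots,t-1$, and suppose that $\mathcal E_{t-1}$ holds. With $Y=Y_{t-1}$,
$$
Y+\frac{G_t}{\hat\mu}-X=\Big(\frac\mu{\hat\mu}-1\Big)\Delta+\frac{\Gamma-\mu\Delta+D_1+D_2}{\hat\mu}.
$$
Lemmas 7–9 give
$$
\delta_t\le C\frac L\mu\sqrt\tau\,\delta_{t-1}+\nu_t\le\frac14\delta_{t-1}+\nu_t, \tag{7}
$$
where $\nu_t\ge0$ has conditional mean at most
$$
C\frac L\mu\Big(\sqrt{nr/m_t}+m_t^{-1/8}\delta_{t-1}\Big). \tag{8}
$$

On $\mathcal E_{t-1}\setminus\mathcal E_t$ we must have $\nu_t>3\tau/4$. Since $m_t\ge2^tC_0nr$, Markov's inequality and a geometric sum give
$$
\mathbb P(\mathcal E_T^c)\lesssim\frac L{\tau\mu}\,C_0^{-1/8}.
$$
Choose $C_0$ so that this probability is at most $\eta/2$ and the coefficient of $\delta_{t-1}$ in (8) is at most $1/4$.

By (7) and (8), the numbers $e_t=\mathbb E[\delta_t;\mathcal E_t]$ satisfy $e_0\le1$ and
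$$
e_t\le\tfrac12e_{t-1}+C\frac L\mu\sqrt{nr/m_t}.
$$
Because $1/2<1/\sqrt2$, it follows that
$$
e_T\lesssim\big(\sqrt{C_0}+L/\mu\big)\sqrt{nr/m_T}.
$$
Maximality of $T$ gives $m_T\ge m/4$. One more application of Markov's inequality, at level $\eta/2$, bounds $\delta_T$. The subspace bound follows from (2). ∎

## 6 Discrete Features

The Poisson features simulated in [1] have no density. For smooth links, the Frobenius bias bound holds for them too.

**Proposition 2.** *Suppose all coordinates of $a$ and $b$ are independent, with mean zero, variance one and fourth moment at most $B$. If $|g'|,|g''|,|g'''|\le L$, then*
$$
\big\|\mathbb E[g(S)Z]-\mathbb E[g'(S)]X\big\|_F\le C_BL\rho .
$$

*Proof.* Let $\Psi(a)$ be vector-valued, and put $M_k=\sup|\partial_k^2\Psi|$. Let $a^0$ be $a$ with its $k$-th coordinate set to zero. Taylor's theorem bounds the variance of $\Psi$ in that coordinate by $2|\partial_k\Psi(a^0)|^2+BM_k^2$. Also $|\partial_k\Psi(a^0)|\le|\partial_k\Psi(a)|+M_k|a^{(k)}|$. The Efron–Stein inequality therefore gives
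$$
\|\Psi-\mathbb E\Psi\|_{L^2}^2\le4\|\nabla\Psi\|_{L^2}^2+(4+B)\sum_kM_k^2. \tag{9}
$$

We apply (9) to
$$
\Psi_1=\mathbb E_bg'(S)\qquad\text{and}\qquad\Psi_2=\mathbb E_b[g(S)b]-\mathbb E[g'(S)]X^Ta .
$$
For both maps, $M_k\le C_BL|X_k|^2$, where $X_k$ is the $k$-th row of $X$. Moreover, $\sum_k|X_k|^4\le\rho^2$. Since $|\nabla\Psi_1|\le L\rho$, we get $\|\Psi_1-\mathbb E\Psi_1\|_{L^2}\le C_BL\rho$.

Expanding the variance of a quadratic form shows that Lemma 1(ii) holds with a constant $C_B$. Hence
$$
\nabla\Psi_2=X\,\mathbb E_b[g'(S)(bb^T-I)]+(\Psi_1-\mathbb E\Psi_1)X
$$
has $L^2$ norm at most $C_BL\rho$. The matrix in the statement is $\mathbb E[a\Psi_2^T]$, so (9) and Bessel's inequality finish the proof. ∎

## 7 Cases in Which Rank Does Not Help

Two examples show the roles of the bilinear score and of independence. Both use polynomial responses, so that the calculation is exact.

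**General separable links.** Take the features and embeddings of Section 5.3, and let
$$
y=r^{-1/2}\sum_k(\xi_k+\xi_k^2)\,b^{(k)}.
$$
This response depends only on $U^Ta$ and $V^Tb$, but not through one bilinear score. The $k$-th column of $\mathbb E\hat X_0$ is proportional to $u_k+\sqrt2\,u_k'$. The limiting NSEE is $\sqrt{2/3}$ for every $r$.

**Uncorrelated but dependent features.** Take a centered standard exponential and two standard normals, all independent. Apply an orthogonal matrix whose first column is $(1,1,1)^T/\sqrt3$. Let $(\xi_k,\zeta_k,\omega_k)$, $k\le r$, be independent copies of the result.

The vectors $a=(\xi,\zeta)$ and $b=\omega$ are jointly isotropic and log-concave. Let $y=r^{-1/2}\sum_k\xi_k\omega_k$. The exponential has fourth cumulant 6, so $\mathbb E[\xi_k^2\omega_k^2]=5/3$ and $\mathbb E[\xi_k\zeta_k\omega_k^2]=2/3$. The $k$-th column of $\mathbb E\hat X_0$ is thus proportional to $5e_k+2e_{r+k}$. The limiting NSEE is $2/\sqrt{29}$ for every $r$, even though the link is linear.
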